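\documentclass{article}

\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\BL}{\mathrm{BL}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The depth of well-conditioned affine coupling flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Three affine coupling layers can approximate essentially any distribution, but the construction becomes singular as the error tends to zero. We ask how much depth it takes to avoid this. We consider flows on $\R^{2d}$, of unlimited width, in which the Jacobian, its inverse and the gradient of the log-determinant remain bounded after every layer. The targets are images of a Gaussian under well-conditioned $C^s$ maps.

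For $2\le s\le4$ we prove that depth $\epsilon^{-(4-s)/(s-1)-o(1)}$ suffices for total variation error $\epsilon$, and even for KL divergence $\epsilon^2$, with a fixed partition and no padding. We also prove that this exponent is optimal up to a factor $1+2/d$, even if learned partitions and linear layers are allowed. Thus, in every even dimension, subpolynomial depth suffices exactly when $s\ge4$. For strongly log-concave targets with bounded Hessian the optimal exponent lies between $d/(2d+4)$ and $1/2$, and Gaussian padding reduces it to zero. The lower bound rests on a union bound for sequences of projections. The upper bound stores the target in a locally decodable code.
\end{abstract}

\section{Introduction}
A normalizing flow generates data by passing Gaussian noise through a sequence of invertible layers. In the widely used affine coupling architectures \citep{dinh2017,kingma2018}, each layer freezes half of the coordinates and uses them to shift and rescale the other half. These models tend to be very deep, and they suffer from exploding Jacobians and gradients \citep{behrmann2021}.

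\citet{koehler2021} asked to what extent these two difficulties are forced by the architecture. They showed that three layers are universal in Wasserstein distance, by a construction whose condition number is at least of order $1/\epsilon$ at error $\epsilon$. They also observed experimentally that padding the data with Gaussian noise improves both fit and conditioning. \citet{lee2021} then showed that padded log-concave targets admit well-conditioned approximations, of unspecified depth. The quantitative question remained open in both directions. To our knowledge, it was not known that well-conditioned flows of unlimited width need more than a constant number of layers for any well-conditioned target. Nor was it known that they can do with depth $\epsilon^{-C}$, for $C$ independent of the dimension.

In this paper we prove upper and lower bounds on the depth whose exponents agree up to a factor $1+2/d$ in dimension $2d$. They identify the exact smoothness at which polynomial depth stops being necessary, and they give a provable separation between padded and unpadded flows.

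\section{Related Work}
Universality of coupling flows has been proved with zero padding \citep{huang2020,lyu2022}, with layers that update one coordinate at a time \citep{teshima2020,ishikawa2023}, and with three balanced layers \citep{koehler2021}. For linear maps, \citet{koehler2021} proved constant upper and lower bounds on the depth, and \citet{urschel2023} showed that the exact answer is six. The growing depth lower bound of \citet{koehler2021} counts parameters, so it applies only to layers of limited size. Other lower bounds show that the topology, modes or tails of a target can force every transport map to have large distortion \citep{cornish2020,tam2026}. Our hard targets have no such features: they are images of the Gaussian under maps arbitrarily close to the identity.

The closest positive results are those of \citet{lee2021} and \citet{draxler2024}. The former approximate Gaussian-padded, strongly log-concave distributions with bounded Hessian in $W_1$, by flows that are well conditioned on a large compact set. The latter use bi-Lipschitz blocks without padding, and measure convergence by the loss improvement that one more block can make. Neither states a bound on the depth. The rates of \citet{draxler2022} concern the covariance.

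Our proofs borrow several ideas. Comparing metric entropies to rule out compositions of functions of few variables goes back to work of Vitushkin and Kolmogorov on Hilbert's thirteenth problem \citep[see][]{vitushkin2004}. Lemma~\ref{lem:union} is a bilinear form of the quantum union bound \citep{sen2012,gao2015}. Packing two vectors into the coarse and fine digits of one is the idea behind the three-layer construction of \citet{koehler2021}. Decoding a polynomial along a line is due to \citet{beaver1990}, and using it to compute in a register with unknown contents follows \citet{cook2024}. Identity \eqref{eq:product} comes from Anders\'en--Lempert theory \citep{andersen1992,kaliman2008}, and Lemma~\ref{lem:split} is a high-order splitting formula in the spirit of \citet{suzuki1990}.

\section{Overview of Results}

\subsection{Flows, Conditioning and Targets}
Throughout, the dimension $n=2d\ge2$ is fixed. We write $\gamma$ for the standard Gaussian measure on $\R^n$ and for its density, and $B_R$ for the open ball of radius $R$ about the origin.

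\begin{definition}
An \emph{affine coupling} splits the coordinates into a passive part $x\in\R^d$ and an active part $y\in\R^d$, and maps $(x,y)\mapsto(x,\ y\odot e^{\sigma(x)}+t(x))$. The \emph{conditioners} $\sigma,t$ are arbitrary locally Lipschitz functions. A \emph{flow} of depth $N$ is a composition $F=f_N\circ\dots\circ f_1$ in which each layer is an affine coupling, with its own partition, or an invertible affine map. Its \emph{prefixes} are the maps $F_j=f_j\circ\dots\circ f_1$. The flow is \emph{alternating} if all layers are couplings and one fixed partition is used, with the two halves taking turns.
\end{definition}

\begin{definition}
Let $\kappa\ge1$. A flow is \emph{$\kappa$-conditioned} on a ball $B$ if, for every $j$, the singular values of $DF_j$ lie in $[1/\kappa,\kappa]$ almost everywhere on $B$. It is \emph{$\kappa$-stable} on $B$ if in addition $\bigl|\nabla\log|\det DF_j|\bigr|\le\kappa$ there.
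\end{definition}

Stability expresses the absence of exploding gradients. In maximum likelihood training, the gradient that is backpropagated to the hidden state $F_j(z)$ equals $-DF_j(z)^{-\top}\bigl(z+\nabla\log|\det DF_j(z)|\bigr)$.

We only consider targets that have a well-conditioned generator, so that any difficulty is due to the coupling structure. For noninteger $s$, $C^s$ denotes the usual H\"older class.

\begin{definition}
Let $s\ge2$. A \emph{$C^s$ block} is a map $\id+u$ of $\R^n$ such that $\sup\|Du\|<1$ and $\|u\|_{C^s(B_R)}$ grows at most polynomially in $R$. We write $\cP_s$ for the set of distributions $T_\#\gamma$, where $T$ is a finite composition of $C^s$ blocks.
\end{definition}

For example, $T$ may be a smooth invertible residual network with polynomially bounded derivatives, or the time-one map of an ODE whose vector field is bounded in $C^s$.

\subsection{Results About Unpadded Flows}

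{\bf Question 1:} Can a shallow flow be well conditioned and accurate, if it is wide enough and the target is benign?

The answer is no, even if conditioning is only required on one fixed ball.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $2\le s<4$. There is a $\mu\in\cP_s$ for which the following holds for every $\alpha>0$ and all sufficiently small $h$. Let $F$ be a flow of depth $N$ with
\[ \TV(\mu,F_\#\gamma)\le h^{s-1}\qquad\text{or}\qquad W_1(\mu,F_\#\gamma)\le h^s. \]
\begin{enumerate}[label=(\alph*),nosep]
\item If $F$ is $\kappa$-stable on $B_4$, then $N^{1+2/d}\kappa^{23}\ge h^{-(4-s)+\alpha}$.
\item If $F$ is $\kappa$-conditioned on $B_4$, then $N^{3+2/d}\kappa^{33}\ge h^{-(4-s)+\alpha}$.
\end{enumerate}
The density of $\mu$ equals $\gamma$ outside a cube and can be taken arbitrarily close to $\gamma$ in $C^{s-1}$.
\end{theorem}

\begin{remark}
By (b), in any construction of bounded depth the conditioning of some prefix must blow up polynomially in the inverse error. So this feature of the three-layer construction is unavoidable. If we only assume that each individual layer has bounded conditioning, then $\kappa\le e^{O(N)}$ and (b) gives $N=\Omega(\log(1/h))$. We have not optimized the powers of $\kappa$.
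\end{remark}

\noindent{\bf Question 2:} How many layers does a stable flow need?

A conditioner sees only half of the coordinates. The natural approach is to expand the target into products of a function of $x$ and a function of $y$, and to spend a few layers on each product. At resolution $h$ this requires about $h^{-d}$ products. It turns out that the dimension can be removed from the exponent entirely.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $2\le s\le4$, $\mu\in\cP_s$ and $R>0$. There is a $\kappa=\kappa(\mu,R)$ such that, for every $\alpha>0$ and all sufficiently small $h$, some alternating flow $F$ of depth at most $h^{-(4-s)-\alpha}$ is $\kappa$-stable on $B_R$ and satisfies
\[ W_2(\mu,F_\#\gamma)\le h^s,\qquad \TV(\mu,F_\#\gamma)\le h^{s-1},\qquad \KL(\mu,F_\#\gamma)\le h^{2(s-1)}. \]
Moreover, $F$ is $\kappa$-conditioned on $B_{\log(1/h)}$.
\end{theorem}

The conditioners can be taken to be $\tanh$ networks (Appendix~\ref{app:nets}). To compare the two theorems, define the \emph{depth exponent} $e(\mu)$ as the infimum of all $e\ge0$ with the following property: for some $\kappa$ and all small $\epsilon$, there is a flow of depth at most $\epsilon^{-e}$ that is $\kappa$-stable on $B_4$ and has total variation error at most $\epsilon$.

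\begin{corollary}\label{cor:exponent}
For $2\le s\le4$,
\[ \frac{d}{d+2}\cdot\frac{4-s}{s-1}\ \le\ \sup_{\mu\in\cP_s}e(\mu)\ \le\ \frac{4-s}{s-1}. \]
In particular, for $s\ge2$, all of $\cP_s$ has depth exponent zero if and only if $s\ge4$.
\end{corollary}

The same bounds hold for Wasserstein error with $s$ in place of the denominator $s-1$. By Pinsker's inequality, they hold for KL divergence with denominator $2(s-1)$.

\subsection{Results About Gaussian Padding}

{\bf Question 3:} Does Gaussian padding provably reduce the depth?

It does, from polynomial to subpolynomial.

\begin{theorem}[Padding]\label{thm:padding}
Let $\mu\in\cP_2$ and $R>0$. There is a $\kappa=\kappa(\mu,R)$ such that, for every $\alpha>0$ and all sufficiently small $\epsilon$, some alternating flow $F$ on $\R^n\times\R^n$ of depth at most $\epsilon^{-\alpha}$ is $\kappa$-stable on $B_R$ and satisfies $\TV(\mu\otimes\gamma,F_\#(\gamma\otimes\gamma))\le\epsilon$.
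\end{theorem}

The separation already occurs in the class studied by \citet{lee2021}.

\begin{corollary}\label{cor:logconcave}
Let $\mathcal L$ be the class of densities $e^{-V}$ with $V\in C^2$ and $aI\preceq\nabla^2V\preceq bI$ for some $0<a\le b$. Then
\[ \frac{d}{2d+4}\le\sup_{\mu\in\mathcal L}e(\mu)\le\frac12,\qquad\text{whereas}\qquad e(\mu\otimes\gamma)=0\ \text{ for all }\mu\in\mathcal L. \]
The lower bound holds even with $a$ and $b$ arbitrarily close to $1$.
\end{corollary}

The proof is in Appendix~\ref{app:logconcave}.

\paragraph{Practical takeaways and limitations.}
Width, learned partitions and linear layers cannot replace depth if the hidden layers are to stay well conditioned. Gaussian padding largely can. These are statements about representation as $\epsilon\to0$ in fixed dimension. The constants depend on $d$, and the conditioners in our upper bounds are very large. Theorem~\ref{thm:lower} does not apply to flows for which only the end-to-end map is well conditioned.

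\section{Proof of Theorem~\ref{thm:lower}: Depth Lower Bounds at Unlimited Width}
Suppose that we blur the hidden state at scale $\delta$ after every layer. The triangle inequality bounds the resulting error by about $N\delta$. We show that the error in the output distribution is only about $N\delta^2$. A blurred coupling is described by about $\delta^{-d}$ numbers, while a target in $\cP_s$ can carry $h^{-2d}$ independent bits at Wasserstein scale $h^s$. This forces $\delta$ to be roughly $h^2$ or smaller when $N\delta^2=h^s$, which gives the theorem.

In this section $0<\alpha\le1$ and $\theta=h^\alpha$. Constants do not depend on $h,N,\kappa,\Lambda$ or $\delta$.

\subsection{Compressing a Well-Conditioned Flow}

\begin{lemma}\label{lem:geometry}
Let $F$ be $\kappa$-conditioned on $B_4$, with $|F_j(0)|=O(\kappa)$ for all $j$.
\begin{enumerate}[label=(\roman*),nosep]
\item For $z\in B_3$, the image under $F_j$ of the unit ball about $z$ contains the ball of radius $1/\kappa$ about $F_j(z)$.
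\item Let $f_j$ be a coupling, and let $X_j$ be the set of passive parts of points of $F_{j-1}(B_3)$. If $x\in X_j$ and $|x'-x|\le1/(2\kappa)$, then
\[ |\sigma(x)|_\infty\le2\log\kappa,\qquad |t(x)|\le C\kappa^3,\qquad |\sigma(x)-\sigma(x')|+|t(x)-t(x')|\le C\kappa^5|x-x'|. \]
\item $\bigl|\nabla\log|\det DF_j|\bigr|\le CN\kappa^6$ on $B_3$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Take the largest ball about $F_j(z)$ contained in the image. The map $F_j^{-1}$ is $\kappa$-Lipschitz on this ball, and sends some point of its boundary to distance $1$ from $z$. So its radius is at least $1/\kappa$.

(ii) Let $(x,y)\in F_{j-1}(B_3)$. This point and its image under $f_j$ have norm $O(\kappa)$. By (i), the singular values of $Df_j$ lie in $[\kappa^{-2},\kappa^2]$ within distance $1/\kappa$ of $(x,y)$. Hence so do its eigenvalues $e^{\sigma_i}$, which gives the first two bounds. Since $f_j$ is $\kappa^2$-Lipschitz on that ball,
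\[ \bigl|v\,(e^{\sigma_i(x)}-e^{\sigma_i(x')})+t_i(x)-t_i(x')\bigr|\le\kappa^2|x-x'|\qquad\text{for }v=y_i\text{ and }v=y_i+\tfrac1{2\kappa}. \]
Subtracting gives $|e^{\sigma_i(x)}-e^{\sigma_i(x')}|\le4\kappa^3|x-x'|$, and the last bound follows.

(iii) Sum the log-determinants of the layers, and use (ii) and the chain rule.
\end{proof}

The gain from $N\delta$ to $N\delta^2$ comes from the following fact.

\begin{lemma}\label{lem:union}
Let $\Pi_1,\dots,\Pi_k$ be orthogonal projections on a real Hilbert space. Put $\cE(g)=\sum_i\|(I-\Pi_i)g\|^2$ and $\tilde\psi=\Pi_k\cdots\Pi_1\psi$. Then for every $g$,
\[ \|\psi-\tilde\psi\|^2\le\cE(\psi),\qquad |\langle g,\psi-\tilde\psi\rangle|\le2\sqrt{\cE(g)\cE(\psi)}. \]
\end{lemma}
\begin{proof}
Let $r_i=(I-\Pi_i)\Pi_{i-1}\cdots\Pi_1\psi$ and $S^2=\sum_i\|r_i\|^2=\|\psi\|^2-\|\tilde\psi\|^2$. Then
\[ |\langle g,\psi-\tilde\psi\rangle|=\Bigl|\sum_i\langle(I-\Pi_i)g,r_i\rangle\Bigr|\le S\sqrt{\cE(g)}. \]
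Taking $g=\psi$ gives $S^2+\|\psi-\tilde\psi\|^2=2\langle\psi,\psi-\tilde\psi\rangle\le2S\sqrt{\cE(\psi)}$. This yields both $S\le2\sqrt{\cE(\psi)}$ and $\|\psi-\tilde\psi\|^2\le\cE(\psi)$.
\end{proof}

Fix an integer $R_0$ such that the cube $\mathcal C=[-R_0,R_0]^n$ satisfies $\gamma(\mathcal C^c)\le\gamma(B_1)/4$. Let $\mathcal F(N,\kappa,\Lambda)$ be the set of flows of depth at most $N$ that are $\kappa$-conditioned on $B_4$ and satisfy, for all $j$,
\[ |F_j(0)|\le(R_0\sqrt n+2)\kappa,\qquad \bigl|\nabla\log|\det DF_j|\bigr|\le\Lambda\ \text{ on }B_3. \]
Fix a smooth function $\psi_0$, supported in $B_3$, with $0\le\psi_0\le\sqrt\gamma$ and $\psi_0=\sqrt\gamma$ on $B_2$. Let $\nu_F=F_\#(\psi_0^2\,dz)$. Since $F$ is injective, $\nu_F$ agrees with $F_\#\gamma$ on $F(B_2)$. Write $\|\varphi\|_{\BL}=\|\varphi\|_\infty+\mathrm{Lip}(\varphi)$.

\begin{lemma}[Compression]\label{lem:compress}
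Let $N,\kappa,\Lambda,1/\delta\in[1,h^{-3}]$. There is a finite set $\mathcal G$ of measures, with
\[ \log|\mathcal G|\le CN\Bigl(\frac{\kappa^9}{\theta\delta}\Bigr)^d\log\frac1h, \]
such that for every $F\in\mathcal F(N,\kappa,\Lambda)$ some $\hat\nu\in\mathcal G$ satisfies
$|\int\varphi\,d(\nu_F-\hat\nu)|\le CN\delta^2\kappa^3\Lambda^2\|\varphi\|_{\BL}$ for all $\varphi$.
\end{lemma}
\begin{proof}
Adding identity layers, we may assume that the depth is $N$.

\emph{Step 1: square roots of densities.} The layer $f_j$ acts unitarily on $L^2(\R^n)$ by
\[ U_jg=(g\circ f_j^{-1})\,|\det Df_j^{-1}|^{1/2}. \]
Put $\bar U_j=U_j\cdots U_1$ and $\psi=\bar U_N\psi_0$, so that $\nu_F$ has density $\psi^2$. We have $(\bar U_jg)\circ F_j=g\,|\det DF_j|^{-1/2}$. Differentiating and changing variables, we get
\begin{equation}\label{eq:H1}
\|\nabla\bar U_jg\|_2\le\kappa\bigl(\|\nabla g\|_2+\Lambda\|g\|_2\bigr)\qquad\text{for Lipschitz $g$ supported in $B_3$.}
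\end{equation}

\emph{Step 2: blurring.} Fix a smooth $b\ge0$, supported in $(-2/3,2/3)$, whose integer translates sum to $1$. For $a\in\Z^n$ let $b_a(z)=\prod_ib(z_i/\delta-a_i)$. Let $\mathcal V$ be the span of the $b_a$ with $|\delta a|\le C\kappa$, where $C$ is so large that these functions sum to $1$ on every $F_j(B_3)$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$. Suppose $g$ is supported in some $F_j(B_3)$, and let $g_a$ be its mean over the cube of side $2\delta$ centered at $\delta a$. By the Jensen and Poincar\'e inequalities,
\begin{equation}\label{eq:poincare}
\|g-\Pi g\|_2^2\le\sum_a\int b_a|g-g_a|^2\le C\delta^2\|\nabla g\|_2^2.
\end{equation}

If $f_j$ is a coupling, let $P_j$ be multiplication by the indicator that the passive part lies in $X_j$. Otherwise let $P_j=I$. Define
\[ A_j=\Pi U_jP_j\Pi,\qquad \tilde\psi=A_N\cdots A_1\psi_0. \]
Then $\bar U_N^{-1}\tilde\psi$ is obtained from $\psi_0$ by applying the projections $\bar U_j^{-1}\Pi\bar U_j$ and $\bar U_{j-1}^{-1}P_j\bar U_{j-1}$ in turn. The latter fix every $g$ supported in $B_3$. For such $g$, \eqref{eq:H1} and \eqref{eq:poincare} therefore give
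\[ \cE(g)\le CN\delta^2\kappa^2\Lambda^2\|g\|_{H^1}^2. \]
Apply Lemma~\ref{lem:union} with $g=(\varphi\circ F)\psi_0$, for which $\bar U_Ng=\varphi\psi$ and $\|g\|_{H^1}\le C\kappa\|\varphi\|_{\BL}$. We obtain
\begin{equation}\label{eq:blur}
\Bigl|\int\varphi\,(\psi^2-\tilde\psi^2)\Bigr|=\Bigl|2\langle\varphi\psi,\psi-\tilde\psi\rangle-\int\varphi\,(\psi-\tilde\psi)^2\Bigr|\le CN\delta^2\kappa^3\Lambda^2\|\varphi\|_{\BL}.
\end{equation}

\emph{Step 3: describing a layer.} We show that each contraction $A_j$ can be described to within $\delta^2/N$ in operator norm by $C(\kappa^9/\theta\delta)^d\log(1/h)$ bits. These descriptions determine a function $\hat\psi$ with $\|\hat\psi-\tilde\psi\|_2\le2\delta^2$. By \eqref{eq:blur}, the measures $\hat\psi^2\,dz$ then form the required set $\mathcal G$.

Each $b_a$ equals $1$ on a cube of side $2\delta/3$ where all the others vanish. So their Gram matrix is at least $(2\delta/3)^nI$. Also $\dim\mathcal V\le h^{-O(1)}$. It is thus enough to determine all the numbers $\langle b_{a'},U_jP_jb_a\rangle$ to within $h^K$, for a large constant $K$.

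If $f_j$ is affine, its coefficients and those of its inverse are $h^{-O(1)}$, and rounding them to $O(\log(1/h))$ bits is enough. If $f_j$ is a coupling, we record its partition and write
\[ \langle b_{a'},U_jP_jb_a\rangle=\int_{X_j}\Psi_{a,a'}(x,\sigma(x),t(x))\,dx,\qquad
\Psi_{a,a'}(x,\sigma,t)=\int b_a(x,y)\,b_{a'}(x,y\odot e^\sigma+t)\,e^{\sum_i\sigma_i/2}\,dy. \]
The functions $\Psi_{a,a'}$ do not depend on the conditioners. Where $|\sigma|_\infty\le2\log\kappa+1$, their derivatives of order $k$ are at most $C_k\kappa^d(\kappa^3/\delta)^k$.

Divide $\R^{3d}$ into cubes of side $\varrho=\theta\delta/\kappa^3$. The set $X_j$ is covered by $O((\kappa^6/\varrho)^d)$ sets of diameter $\varrho/(2\kappa^5)$. By Lemma~\ref{lem:geometry}(ii), the graph of $(\sigma,t)$ over each of them meets $O(1)$ cubes. So the graph over $X_j$ meets $O((\kappa^9/\theta\delta)^d)$ cubes, all within distance $O(\kappa^3)$ of the origin.

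On each of these cubes, every $\Psi_{a,a'}$ is within $C_M\kappa^d\theta^{M+1}$ of its Taylor polynomial of degree $M$. For a large constant $M$, replacing it by these polynomials changes the integral by at most $h^K/2$. The new integral depends only on the moments of order at most $M$, in each cube, of the image of Lebesgue measure on $X_j$ under $x\mapsto(x,\sigma(x),t(x))$. The Taylor coefficients are $h^{-O(1)}$, so the position of a cube and its moments need only be recorded to $O(\log(1/h))$ bits.
\end{proof}

\subsection{A Hard Target}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The target.} Fix a nonzero smooth function $g$ supported in $(0,1)^n$. For a dyadic cube $Q\subset\mathcal C$ of side $2^{-j}$ and lowest corner $z_Q$, put $g_Q(z)=g(2^j(z-z_Q))$ and $w_Q(z)=(\partial_1g)(2^j(z-z_Q))$. Take independent uniform signs $\xi_Q$ and a small constant $c_0>0$, and define
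\[ G=c_0\sum_{j\ge1}j^{-2}2^{-js}\sum_{Q\text{ of side }2^{-j}}\xi_Qg_Q,\qquad \mu=(\gamma+\partial_1G)\,dz. \]
Then $\|G\|_{C^s}=O(c_0)$, and $\mu$ is a probability measure. Let $\Phi$ be the Gaussian distribution function and $\gamma'$ the Gaussian density on $\R^{n-1}$. The map
\[ (z_1,z')\mapsto\Bigl(\Phi^{-1}\bigl(\Phi(z_1)+G(z)/\gamma'(z')\bigr),\ z'\Bigr) \]
sends $\mu$ to $\gamma$. It is the identity outside $\mathcal C$ and is $O(c_0)$-close to the identity in $C^s$. Its inverse is therefore a $C^s$ block, and $\mu\in\cP_s$.

Let $d_h(\mu,\nu)$ be the supremum of $\int\varphi\,d(\mu-\nu)$ over $|\varphi|\le1$ and $\mathrm{Lip}(\varphi)\le1/h$. Then $d_h\le\min(2\,\TV,W_1/h)$. Call the scale $h=2^{-j}$ \emph{easy} if there are positive integers $N,\kappa,\Lambda$ and a flow $F\in\mathcal F(N,\kappa,\Lambda)$ with
\begin{equation}\label{eq:easy}
N^{1+2/d}\kappa^{21}\Lambda^2\le\theta^4h^{s-4}\qquad\text{and}\qquad d_h(\mu,F_\#\gamma)\le\theta h^{s-1}.
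\end{equation}
We claim that a small scale $h$ is easy with probability at most $\exp(-ch^{-n})$.

\emph{Counting flows.} For each triple allowed by \eqref{eq:easy}, apply Lemma~\ref{lem:compress} with $\delta^2=\theta h^s/(N\kappa^3\Lambda^2)$. The error is $C\theta h^s\|\varphi\|_{\BL}$, and
\[ N\Bigl(\frac{\kappa^9}{\theta\delta}\Bigr)^d=\bigl(N^{1+2/d}\kappa^{21}\Lambda^2\theta^{-3}h^{-s}\bigr)^{d/2}\le\theta^{d/2}h^{-n}. \]
There are $h^{-O(1)}$ triples, so the union $\mathcal G_h$ of the resulting sets has $\log|\mathcal G_h|=o(h^{-n})$.

\emph{Localizing.} Suppose $F$ satisfies \eqref{eq:easy}. Testing against $(1-\mathrm{dist}(\cdot,F(B_1))/h)_+$ shows that
\begin{equation}\label{eq:mass}
\mu\{z\in\mathcal C:\mathrm{dist}(z,F(B_1))<h\}\ge\gamma(B_1)/2.
\end{equation}
Let $\Omega$ be the union of the dyadic cubes in $\mathcal C$ of side $2^{-\lfloor j/2\rfloor}$ that meet this set. There are $\exp(O(h^{-n/2}))$ possibilities for $\Omega$. By \eqref{eq:mass}, the family $\mathcal Q$ of dyadic cubes of side $h$ in $\Omega$ has at least $ch^{-n}$ members. Since $\kappa\le h^{-2/21}$, Lemma~\ref{lem:geometry}(i) gives $\Omega\subset F(B_2)$. Hence $\nu_F=F_\#\gamma$ on $\Omega$.

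\emph{Decoding.} Let $\hat\nu\in\mathcal G_h$ approximate $\nu_F$. Any function $\varphi=\sum_{Q\in\mathcal Q}\pm w_Q$ is supported in $\Omega$ and has $|\varphi|\le C$ and $\mathrm{Lip}(\varphi)\le C/h$. Therefore $|\int\varphi\,d(\hat\nu-\mu)|\le C\theta h^{s-1}$. Let $\mu'$ be $\mu$ with the terms of side $h$ removed, and put
\[ \hat\xi_Q=\frac{\int w_Q\,d(\hat\nu-\mu')}{c_0j^{-2}h^{s-1}\|w_Q\|_2^2}. \]
With $\mu$ in place of $\hat\nu$, this expression would equal $\xi_Q$. Choosing the signs in $\varphi$ suitably, we get
\[ \sum_{Q\in\mathcal Q}|\hat\xi_Q-\xi_Q|\le C\theta j^2h^{-n}=o(|\mathcal Q|). \]
So $\xi_Q$ is the sign of $\hat\xi_Q$ for at least three quarters of the cubes in $\mathcal Q$. For fixed $\hat\nu$ and $\Omega$, the numbers $\hat\xi_Q$ are independent of the signs at side $h$. By Hoeffding's inequality, such agreement has probability at most $e^{-|\mathcal Q|/8}$. A union bound over the $\exp(o(h^{-n}))$ pairs $(\hat\nu,\Omega)$ proves the claim.

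\emph{Conclusion.} By the Borel--Cantelli lemma we can fix the signs so that, for every rational $\alpha$, only finitely many scales are easy. Let $F$ be as in the theorem, at a small scale $h_0$. Choose a dyadic $h$ with $2h_0\le h^{1+\alpha}\le8h_0$. Then $d_h(\mu,F_\#\gamma)\le\theta h^{s-1}$, so \eqref{eq:mass} holds, and therefore $|F(0)|\le(R_0\sqrt n+2)\kappa$.

Replace each $F_j$ by $F_j-F_j(0)$, which preserves the form of the layers, and append a translation by $F(0)$. The resulting flow computes the same map and lies in $\mathcal F(N+1,\lceil\kappa\rceil,\Lambda)$. Here $\Lambda=\lceil\kappa\rceil$ in case (a), and $\Lambda=O(N\kappa^6)$ in case (b) by Lemma~\ref{lem:geometry}(iii). Since $h$ is not easy,
\[ N^{1+2/d}\kappa^{21}\Lambda^2\ge c\,\theta^4h^{s-4}\ge h_0^{-(4-s)+O(\alpha)}. \]
As $\alpha$ can be arbitrarily small, both bounds follow.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}: Stable Flows from Locally Decodable Codes}\label{sec:upper}
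A function of $(x,y)$ at resolution $r$ is a table of $r^{-2d}$ numbers. Such a table fits into a function of $x$ alone at resolution $r^2$. To consult it, we would like to write the address of $y$ into the fine digits of $x$. A well-conditioned map cannot erase those digits first. It can only add to them, so every query is displaced by an unknown offset. We therefore store the table in a code that can be decoded from a few queries, whatever their common offset. This lets $r^{-o(1)}$ layers perform an arbitrary displacement of size about $r^4$ at resolution $r$. The part of the target at resolution $r$ has size $r^s$, so it takes about $r^{s-4}$ such steps.

\subsection{Notation}
Fix $0<\alpha\le1/100$, and put $\theta=h^\alpha$ and $L=2\log^2(1/h)$. We write $a\lesssim b$ if $a\le CL^Cb$. Constants may depend on the target, on $\alpha$ and on the order of a derivative, but not on $h$ or on the scales chosen below. For $r\le1$, we write $w\in\cS(a,r)$ if $w$ is smooth and
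\[ |D^kw|\lesssim ar^{-k}\quad\text{for every $k\ge0$, on every ball $B_{O(L)}$.} \]
We use the following consequences of the chain rule.
\begin{enumerate}[label=(S\arabic*)]
\item Let $G$ be a diffeomorphism such that $G^{\pm1}$ move points of $B_{O(L)}$ by $O(L)$. If $DG\in\cS(1,r)$ and $(DG)^{-1}$ is bounded, then $\cS(a,r)$ is preserved by composition with $G^{\pm1}$, and by the pullback $G^*w=(DG)^{-1}(w\circ G)$.
\item Suppose that $k$ maps $G_i$ satisfy $|G_i-\id|\lesssim\xi$ and $DG_i-I\in\cS(\xi,r)$, uniformly in $i$, with $k\xi=O(\theta)$. Then their composition $G$ satisfies $|G-\id|\lesssim\theta$ and $DG-I\in\cS(\theta,r)$. Similarly, a composition of $k$ maps that are $\xi$-close to the identity in $C^2$ is $O(k\xi)$-close to it.
\end{enumerate}
For (S2), rescale so that $r=1$. As long as the derivatives of the partial composition up to a given order are bounded, each new factor changes them by $\lesssim\xi$.

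We fix the partition $z=(x,y)$. An \emph{$x$-layer} is a coupling that updates $x$, and a \emph{$y$-layer} is one that updates $y$. Consecutive layers of the same kind merge into one, so any composition of such layers is an alternating flow.

\subsection{Table Lookup}
\begin{lemma}\label{lem:code}
Let $p$ be prime, $D\ge2$ and $A=\lceil p/D\rceil$. Let $\mathcal A=\{1\}\times\{0,\dots,A-1\}^{D-1}\subset\Fp^D$. For every $k:\mathcal A\to\Fp$ there is a function $P:\Fp^D\to\Fp$ such that
\[ \sum_{l\in\Fp}P(\tau+lv)=k(v)\qquad\text{for all }\tau\in\Fp^D\text{ and }v\in\mathcal A. \]
\end{lemma}
\begin{proof}
Interpolate $-k$ by a polynomial in the last $D-1$ variables, of degree at most $(D-1)(A-1)\le p-1$. Use the first variable to make it a homogeneous polynomial $P$ of degree $p-1$. The coefficient of $l^{p-1}$ in $P(\tau+lv)$ is $P(v)=-k(v)$. Finally, $\sum_{l\in\Fp}l^j$ equals $0$ for $0\le j<p-1$ and equals $-1$ for $j=p-1$.
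\end{proof}

Fix a resolution $r\in[h,\theta]$ and a prime $p\in[1/\theta,2/\theta]$. Put $\ell=\theta r$, and let $m$ be the least integer with $\theta^{m-2}\le\ell$. Then $m=O(1)$. Define
\[ J=d(m+1)+1,\qquad q=4Jp+1,\qquad \delta=\theta^2\ell q^{-m},\qquad \eta=\theta^9r^2. \]
Since $\theta^m>\theta^3\ell$, we have $\delta\ge c\,\theta^7r^2$, and so $\eta=O(\theta^2\delta)$.

The lookup will work away from the faces of certain grids, so we use $J$ shifted copies of them. Let $\|\cdot\|_\Z$ denote distance to the nearest integer. For $c\in\{0,\dots,J-1\}$, define the open sets
\begin{align*}
X_c&=\Bigl\{x:\Bigl\|\frac{x_i}{\delta q^j}+\frac cJ\Bigr\|_\Z>\frac1{4J}\text{ for all }i\le d,\ 0\le j\le m\Bigr\},&
Y_c&=\Bigl\{y:\Bigl\|\frac{y_i}{\ell}+\frac cJ\Bigr\|_\Z>\frac1{4J}\text{ for all }i\le d\Bigr\}.
\end{align*}
There are partitions of unity $\chi_c\in\cS(1,\delta)$ and $\omega_c\in\cS(1,\ell)$ on $\R^d$, supported in $X_c$ and $Y_c$ respectively. Indeed, given $x$ and $(i,j)$, at most one $c$ makes the above distance smaller than $1/(2J)$. So some $c$ makes all of these distances at least $1/(2J)$. We can thus take products of periodic cutoffs and divide by their sum, which is at least $1$. The same argument applies to $y$.

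Given $c$ and $c'$, the \emph{$x$-cells} $Q$ are the cubes of the grid $\delta q^m(\Z-c/J)^d$ that meet $[-L,L]^d$. They have side $\theta^2\ell$. The \emph{$y$-cells} $Q'$ are the cubes of the grid $\ell(\Z-c'/J)^d$ that meet $[-L,L]^d$.

\begin{lemma}[Lookup]\label{lem:lookup}
Fix $c,c'$, and assign any value $k(Q,Q')\in\Fp$ to each pair of cells. There is a map $H$, a product of $p$ commutators of an $x$-layer with a $y$-layer, with the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item On $(X_c\cap Q)\times(Y_{c'}\cap Q')$ we have $H(x,y)=(x,y+\eta\Theta e_1)$, where $\Theta$ is locally constant and $\Theta\equiv2\pi k(Q,Q')/p\pmod{2\pi}$.
\item Each of the layers $G$ has $\sigma=0$, has $t$ supported in $[-2L,2L]^d$, and satisfies $|G-\id|\lesssim\theta^2$ and $DG-I\in\cS(\theta^2,\delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $q\equiv1\pmod J$, adding $c\delta q^m/J$ to every coordinate carries $X_c$ to $X_0$, and carries cells to cells. So, after translating $x$ and $y$, we may assume $c=c'=0$. Let $D=dm$ and define the digits
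\[ \tau_{ij}(x)=\lfloor x_i/(\delta q^j)\rfloor\bmod q\qquad(i\le d,\ 0\le j<m). \]
For $x\in X_0$, the fractional part of $x_i/(\delta q^{j+1})$ is less than $1-1/(4J)$. Hence $\tau_{ij}(x)<q-p$.

There are at most $(3L/\ell)^d$ $y$-cells, whereas $|\mathcal A|\ge(p/D)^{d(m-1)}\ge(C\theta\ell)^{-d}$. So we can give the $y$-cells distinct addresses $v(Q')\in\mathcal A$. For each $x$-cell $Q$, let $P_Q$ be given by Lemma~\ref{lem:code} for the table $v(Q')\mapsto k(Q,Q')$. Write $\langle\cdot\rangle$ for the representative in $\{0,\dots,p-1\}$ of an element of $\Fp$.

Using one bump function for each grid cube of side $\delta$, choose $t\in\cS(\eta,\delta)$, vanishing outside the $x$-cells, such that
\[ t(x)=\frac{2\pi\eta}{p}\,\bigl\langle P_Q(\tau(x)\bmod p)\bigr\rangle\qquad\text{if $x\in Q$ and all }\|x_i/\delta\|_\Z\ge\tfrac1{4J}. \]
Likewise, for $l\in\Fp$ choose $a_l\in\cS(\theta^2\ell,\ell)$, vanishing outside the $y$-cells, such that
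\[ a_l(y)_i=\delta\sum_{j<m}q^j\langle l\,v_{ij}(Q')\rangle\qquad\text{if $y\in Q'$ and all }\|y_i/\ell\|_\Z\ge\tfrac1{8J}. \]
Define
\[ U(x,y)=(x,y+t(x)e_1),\qquad S_l(x,y)=(x+a_l(y),y),\qquad H=\prod_{l\in\Fp}U^{-1}S_l^{-1}US_l. \]
These layers satisfy (ii).

For (i), follow a point of $(X_0\cap Q)\times(Y_0\cap Q')$ through the layers. Its $y$-part moves by $O(p\eta)=o(\ell)$ in total, so the values $a_l(y)$ never change. The $l$th commutator therefore restores $x$ and adds $t(x+a_l)-t(x)$ to $y_1$. Because $\tau_{ij}<q-p$, adding $a_l$ causes no carries. Thus $x+a_l$ lies in $Q$ and has digits congruent to $\tau+lv$ modulo $p$, and the fractional parts of $x_i/\delta$ are unchanged. The total change in $y_1$ is
\[ \frac{2\pi\eta}{p}\sum_{l\in\Fp}\bigl(\langle P_Q(\tau+lv)\rangle-\langle P_Q(\tau)\rangle\bigr). \]
The sum is a locally constant integer, and it is congruent to $k(Q,Q')$ by Lemma~\ref{lem:code}.
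\end{proof}

We call such a map $H$, or its analogue with $x$ and $y$ exchanged, a \emph{lookup map}.

\subsection{From Lookups to Small Steps}
The lookup only produces a phase. We turn it into a displacement using Lie brackets. A vector field is \emph{admissible of type $x$} if it has the form $b(y)\partial_{x_i}$ or $b(y)x_i\partial_{x_i}$, with $b\in\cS(\theta\eta,\eta)$ supported in $[-2L,2L]^d$, or if it is the pullback of such a field by a lookup map $H$. Its time-$t$ map is a single $x$-layer, or the conjugate of one by $H$. Type $y$ is defined symmetrically. By (S1) and (S2), admissible fields lie in $\cS(\theta\eta,\eta)$. An iterated bracket or commutator is \emph{mixed} if it involves both types.

\begin{lemma}\label{lem:bracket}
In the setting of Lemma~\ref{lem:lookup}, let $\lambda=\cos(2\pi k(Q,Q')/p)$ on $Q\times Q'$. Let $a\in\cS(1,\delta)$ and $b\in\cS(1,\ell)$ be supported in $X_c\cap\bigcup Q$ and $Y_{c'}\cap\bigcup Q'$ respectively. Then $\theta^3\eta^2\lambda\,a(x)b(y)\,\partial_{x_i}$ is a fixed linear combination of mixed brackets of $O(1)$ admissible fields.
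\end{lemma}
\begin{proof}
For any functions $u(x)$ and $v(y)$, direct computation gives
\begin{equation}\label{eq:product}
[v\,\partial_{x_1},\ x_1u\,\partial_{y_j}]-[x_1v\,\partial_{x_1},\ u\,\partial_{y_j}]=uv\,\partial_{y_j}.
\end{equation}
So for $g\in\{\sin,\cos\}$, the field $V_g=\theta^2\eta^2a(x)b(y)g(y_1/\eta)\,\partial_{y_1}$ is a difference of two mixed brackets of admissible fields.

Let $\zeta$ be a cutoff supported in $[-2L,2L]^d$ and equal to $1$ on $[-L-1,L+1]^d$. Let $H_\pm$ be the lookup maps for the tables $\pm k$. Let $E_g$ be the average of the two pullbacks of $\theta\eta\,\zeta(y)g(y_1/\eta)\,\partial_{x_i}$ by $H_\pm$. By Lemma~\ref{lem:lookup}(i) and the addition formulas, $E_g=\theta\eta\lambda\,g(y_1/\eta)\,\partial_{x_i}$ near the support of $ab$. There $\lambda$ is locally constant, so
\[ [V_{\cos},E_{\sin}]-[V_{\sin},E_{\cos}]=\theta^3\eta^3\lambda\Bigl(\frac{ab}{\eta}(\cos^2+\sin^2)\,\partial_{x_i}-\partial_{x_i}(ab)(\sin\cos-\cos\sin)\,\partial_{y_1}\Bigr)=\theta^3\eta^2\lambda ab\,\partial_{x_i}. \]
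Outside that support both sides vanish.
\end{proof}

Write $\exp(Z)$ for the time-one map of a vector field $Z$. The next lemma holds for any scale $\eta\in[h^3,1]$. It is proved in Appendix~\ref{app:split}.

\begin{lemma}[Splitting]\label{lem:split}
Let $Z$ be a fixed linear combination of mixed brackets of $O(1)$ fields $Z_i\in\cS(\theta\eta,\eta)$, each assigned one of two types. For every constant $K$, there is a product of $O(1)$ mixed commutators, each of $O(1)$ maps $\exp(tZ_i)$ with $t=O(1)$, that is within $O(h^K)$ of $\exp(Z)$ in $C^2(B_{O(L)})$.
\end{lemma}

We can now prove the main lemma of this section.

\begin{lemma}[One step]\label{lem:step}
Let $r\in[h,\theta]$, and let $w\in\cS(\theta^{21}r^4,r)$ be a vector field supported in $[-L,L]^n$. For every constant $K$ there is an alternating flow $W$ of depth $O(1/\theta)$ with
\[ \|W-(\id+w)\|_{C^2(\R^n)}=O(h^K). \]
For every prefix $W'$ of $W$, the quantities $|W'-\id|$, $\|DW'-I\|$ and $|\nabla\log\det DW'|$ are $\lesssim\theta$ on $B_{O(L)}$.
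\end{lemma}
\begin{proof}
Note that $\theta^{21}r^4=\theta^3\eta^2$. Let $M$ be a large constant. We first approximate $\exp(w)$.

\emph{Decomposition.} Write the coefficient $w_i$ of $\partial_{x_i}$ as $\sum_{c,c'}\chi_c(x)\omega_{c'}(y)w_i$. In the term $(c,c')$, replace $w_i$ on each $Q\times Q'$ by its Taylor polynomial of degree $M$ at the center $(x_Q,y_{Q'})$. In the variables $(x-x_Q)/\ell$ and $(y-y_{Q'})/\ell$, the coefficients are bounded by $\Gamma\theta^3\eta^2$ for some $\Gamma\lesssim1$.

The numbers $\cos(2\pi k/p)$ are $(\pi/p)$-dense in $[-1,1]$. Hence every number in $[-1,1]$ can be written as
\[ \sum_{\nu=0}^M(\pi/p)^\nu\cos(2\pi k_\nu/p)+O(\theta^{M+1}),\qquad k_\nu\in\Fp. \]
Expand each Taylor coefficient, divided by $\Gamma\theta^3\eta^2$, in this way. For each choice of $c,c'$, monomial and $\nu$, we obtain one field of the form in Lemma~\ref{lem:bracket}, which covers all pairs of cells at once. On each cell, $a$ is $\Gamma(\pi/p)^\nu\chi_c$ times the $x$-part of the monomial, and $b$ is $\omega_{c'}$ times its $y$-part. Both are smooth because the cutoffs vanish near the faces of the cells.

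Treat the coefficients of $\partial_{y_i}$ symmetrically. The sum $Z$ of these $O(1)$ fields satisfies $\|Z-w\|_{C^2}\lesssim\theta^{M+1}\delta^{-2}$, which is $O(h^K)$ for large $M$. Since $\|w\|_{C^3}=o(1)$, Gr\"onwall's inequality gives $\|\exp Z-\exp w\|_{C^2}=O(h^K)$.

\emph{Implementation.} Lemmas~\ref{lem:bracket} and~\ref{lem:split} give a flow $W$ within $O(h^K)$ of $\exp(w)$ in $C^2(B_{O(L)})$. It consists of $O(1)$ lookup maps and their inverses, and of $O(1)$ further layers. So its depth is $O(1/\theta)$. The lookup layers preserve volume and are controlled by (S2). For each further layer, the displacement, the Jacobian minus $I$, and $\nabla\sigma$ are $\lesssim\theta$. The bounds on prefixes follow.

\emph{Behavior at infinity.} We claim that $W=\id$ outside $[-4L,4L]^n$, so that the $C^2$ estimate is global. Suppose $|x|_\infty>4L$. The sup norms of all the conditioners add up to $o(1)$, so $x$ never enters $[-2L,2L]^d$. Hence every $y$-layer acts trivially along the trajectory of $(x,y)$. But deleting all $y$-layers turns every map $\exp(tZ_i)$ of type $y$ into the identity. It therefore does the same to every mixed commutator, and to $W$. The case $|y|_\infty>4L$ is symmetric.

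\emph{From $\exp(w)$ to $\id+w$.} If $w\in\cS(a,r)$ with $a\le\theta r$, then $\exp(w)-\id-w\in\cS(a^2/r,r)$. So $\id+w=(\id+w^{(1)})\circ\exp(w)$, where $w^{(1)}\in\cS(\theta a,r)$ is supported in the same cube. Iterating,
\[ \id+w=(\id+w^{(M)})\circ\exp(w^{(M-1)})\circ\dots\circ\exp(w^{(1)})\circ\exp(w). \]
For large $M$ we have $\|w^{(M)}\|_{C^2}=O(h^K)$. Drop that factor and implement the others as above.
\end{proof}

\subsection{Assembling the Flow}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
First suppose that $\mu=T_\#\gamma$ for a single block $T=\id+u$, with $\|Du\|\le1-3\beta$.

\emph{A path to the target.} Let $\chi_0$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, with values in $[0,1]$. Put
\[ \bar u(z)=\chi_0\Bigl(\frac{\log|z|}{\log\log(1/h)}\Bigr)\,u(z). \]
Then $\bar u=u$ on $B_{\log(1/h)}$, $\bar u$ vanishes outside $B_{L/2}$, and $\|\bar u\|_{C^s}\lesssim1$. Since $|u(z)|\le C+|z|$, we also have $\|D\bar u\|\le1-3\beta+o(1)$.

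Let $\phi$ be smooth and supported in $B_1$, with integral $1$ and vanishing moments of orders $1$ to $4$. Let $u_r$ be the convolution of $\bar u$ with $r^{-n}\phi(\cdot/r)$. The $r$-derivative of this kernel annihilates polynomials of degree at most $4$. Taylor's theorem gives
\[ |u_r-\bar u|\lesssim r^s,\qquad |Du_r-D\bar u|\lesssim r^{s-1},\qquad Du_r\in\cS(1,r),\qquad \partial_ru_r\in\cS(r^{s-1},r). \]
For $r\le\theta$ we thus have $\|Du_r\|\le1-2\beta$. Moreover, $D^2u_r=O(1)$ on every fixed ball, because $s\ge2$.

We define maps $\id=T_0,T_1,\dots,T_I=\id+u_h$ as follows. First go from $\id$ to $\id+u_\theta$ linearly, in $\lceil\theta^{-25}\rceil$ equal steps. Then follow $\id+u_r$ as $r$ decreases from $\theta$ to $h$, cutting each dyadic range $[r/2,r]$ into $\lceil\theta^{-21}r^{s-4}\rceil$ equal steps. Then $I\lesssim\theta^{-25}h^{s-4}$. Each difference $T_i-T_{i-1}$ lies in $\cS(\theta^{21}r^4,r)$ for some $r\in[h,\theta]$. By (S1), so does
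\[ T_i\circ T_{i-1}^{-1}-\id=(T_i-T_{i-1})\circ T_{i-1}^{-1}, \]
and this field is supported in $[-L,L]^n$. Let $W_i$ be the flow that Lemma~\ref{lem:step} provides for it, and let $F=W_I\circ\dots\circ W_1$. The depth of $F$ is $\lesssim\theta^{-26}h^{s-4}$.

\emph{Stability.} Put $E_i=T_i^{-1}\circ W_i\circ T_{i-1}$, so that $W_i\circ\dots\circ W_1=T_i\circ E_i\circ\dots\circ E_1$. The first three derivatives of $T_i^{\pm1}$ are $h^{-O(1)}$. So $E_i$ is within $h^{K-O(1)}$ of the identity in $C^2$, where the $O(1)$ does not depend on $K$. By (S2), for $K$ large,
\[ \|W_i\circ\dots\circ W_1-T_i\|_{C^2(\R^n)}\le h^4\qquad\text{for all }i. \]
Every prefix of $F$ is one of these maps followed by a prefix of $W_{i+1}$. Its singular values therefore lie in $[\beta,3]$ on $B_{O(L)}$, and the gradient of its log-determinant is $O(1)$ on every fixed ball. These bounds do not depend on $\alpha$ once $h$ is small. The map $F$ itself is globally $O(1)$-bi-Lipschitz, and
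\begin{equation}\label{eq:close}
|F-T|\lesssim h^s,\qquad \|DF-DT\|\lesssim h^{s-1}\qquad\text{on }B_{c\log(1/h)}.
\end{equation}

If $T$ is a composition of several blocks, compose the corresponding flows. Each prefix maps $B_R$ into $B_{O(R+1)}$, and the Jacobian of each block has Lipschitz constant $\lesssim1$ on $B_{O(L)}$. By the chain rule, the conclusions of the last paragraph persist with other constants.

\emph{Errors.} Feeding the same Gaussian into $F$ and $T$ gives $W_2(\mu,F_\#\gamma)\lesssim h^s$, since the complement of the ball in \eqref{eq:close} contributes at most $e^{-c\log^2(1/h)}$. Both maps are globally bi-Lipschitz, so the densities $\rho_T$ of $\mu$ and $\rho_F$ of $F_\#\gamma$ lie between $e^{-C(1+|z|^2)}$ and $Ce^{-c|z|^2}$. By \eqref{eq:close} and the change of variables formula, $\Delta=\log(\rho_T/\rho_F)$ satisfies $|\Delta|\lesssim h^{s-1}$ on a ball of radius $c'\log(1/h)$. Hence
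\[ \KL(\mu,F_\#\gamma)=\int\rho_T\,(\Delta-1+e^{-\Delta})\lesssim h^{2(s-1)}. \]
Pinsker's inequality gives the bound on total variation. Running the construction with $h^{1+\alpha}$ in place of $h$ removes the logarithmic factors. The depth is then $h^{-(4-s)-O(\alpha)}$, and $\alpha$ is arbitrary.
\end{proof}

\section{Proof of Theorem~\ref{thm:padding}: Gaussian Padding}
Now $x\in\R^n$ holds the data and $y\in\R^n$ holds the padding. A conditioner can see all of the data, so no lookup is needed, and a step can have size about $r^2$ instead of $r^4$.

\begin{proof}[Proof of Theorem~\ref{thm:padding}]
Let $r\in[h,\theta]$ and let $w=w(x)\in\cS(\theta^2r^2,r)$. Exchanging $x$ and $y$ in \eqref{eq:product} gives
\[ \Bigl[\frac{w_i}{\theta r}\,\partial_{y_1},\ \theta r\,y_1\partial_{x_i}\Bigr]-\Bigl[\frac{w_i}{\theta r}\,y_1\partial_{y_1},\ \theta r\,\partial_{x_i}\Bigr]=w_i\,\partial_{x_i}. \]
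The four fields on the left lie in $\cS(\theta r,r)$, and their time-$t$ maps are single layers. Apply Lemma~\ref{lem:split} with $\eta=r$, followed by the last step in the proof of Lemma~\ref{lem:step}. This gives $O(1)$ layers that approximate $(x,y)\mapsto(x+w(x),y)$ to within $O(h^K)$ in $C^2(B_{O(L)})$. Their prefixes satisfy the bounds of Lemma~\ref{lem:step}.

Repeat the proof of Theorem~\ref{thm:upper} with $s=2$ and the maps $T_i\times\id$, taking all estimates on balls $B_{O(L)}$. The linear part of the path now needs $\lceil\theta^{-4}\rceil$ steps, and each dyadic range needs $\lceil\theta^{-2}\rceil$. We obtain a flow $F$ of depth $\lesssim\theta^{-4}$ that is $O(1)$-stable on $B_R$. On $B=B_{c\log(1/h)}$, its $C^1$ distance from $T\times\id$ is $\lesssim h$.

By the change of variables formula, the log-densities of $F_\#(\gamma\otimes\gamma)$ and $\mu\otimes\gamma$ differ by $\lesssim h$ on $F(B)$. The first measure gives $F(B)$ mass at least $1-h$, so the total variation distance is $\lesssim h$. Take $h=\epsilon^2$ and rename $\alpha$.
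\end{proof}

\section{Conclusion}
Keeping the hidden layers of an affine coupling flow well conditioned costs polynomial depth, unless the generator of the target has four derivatives or the data is padded. The exponent of this cost is bounded independently of the dimension, and we have determined it up to a factor $1+2/d$. We do not know how to remove that factor. It also remains open whether bounded depth is possible when $s\ge4$, and what the optimal dependence on $\kappa$ is.

\appendix
\section{Proof of Lemma~\ref{lem:split}}\label{app:split}
First treat the $Z_i$ as free noncommuting symbols, and fix a degree $M$. The mixed brackets span an ideal of the free Lie algebra. By the Baker--Campbell--Hausdorff formula, the nested commutator of $e^{tZ_{i_1}},e^{Z_{i_2}},\dots,e^{Z_{i_k}}$ has logarithm
\[ t\,[Z_{i_1},[Z_{i_2},\dots,Z_{i_k}]]+(\text{terms of higher degree}). \]
If the commutator is mixed, its logarithm lies in the ideal, because it vanishes when all symbols of either type are set to zero.

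Suppose that $W$ is a product of mixed commutators and that $\log(W^{-1}e^Z)$ has no terms of degree less than $k$. Its part of degree $k$ lies in the ideal, so it is a linear combination of mixed nested brackets. Multiplying $W$ by the corresponding commutators removes that part. By induction we obtain a word that agrees with $e^Z$ through degree $M$. It depends only on $M$ and on the formal expression for $Z$.

Now rescale space by $1/\eta$. The fields become $\theta\tilde Z_i$, where $\tilde Z_i$ and all its derivatives are $\lesssim1$. Substitute $\lambda\tilde Z_i$ for the symbols, with $0\le\lambda\le\theta$. Composition with $\exp(\lambda\tilde Z_i)$ acts on functions with Taylor series $e^{\lambda\tilde Z_i}$. This action reverses products, so we compose the maps in the reverse order of the word. The resulting map and $\exp(Z)$ then have the same Taylor expansion at $\lambda=0$ through order $M$.

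By the variational equations, the derivatives of order $M+1$ in $\lambda$ of both maps have $C^2$ norm $\lesssim1$. At $\lambda=\theta$ the maps therefore differ by $\lesssim\theta^{M+1}$ in $C^2$. In the original coordinates the difference is $\lesssim\theta^{M+1}/\eta$, which is $O(h^K)$ for large $M$. \qed

\section{Missing Proofs for Section 3}
\subsection{Log-Concave Targets}\label{app:logconcave}
\begin{proof}[Proof of Corollary~\ref{cor:logconcave}]
For $s=3$, the density in Theorem~\ref{thm:lower} equals $\gamma$ outside a fixed cube and is arbitrarily close to $\gamma$ in $C^2$. So $\nabla^2V$ is uniformly close to $I$, which gives the lower bound. The other claims follow from Theorems~\ref{thm:upper} and~\ref{thm:padding} once we show that $\mathcal L\subset\cP_s$ for every $2\le s<3$.

Let $\nabla\psi$ be the optimal transport map from $\gamma$ to $e^{-V}$. The contraction theorem of \citet{caffarelli2000} states that the optimal map from $e^{-V_1}$ to $e^{-V_2}$ is $\sqrt{b_1/a_2}$-Lipschitz if $\nabla^2V_1\preceq b_1I$ and $\nabla^2V_2\succeq a_2I$. Applied in both directions, it gives $b^{-1/2}I\preceq D^2\psi\preceq a^{-1/2}I$. Hence $\nabla\psi=a^{-1/2}(\id+u)$ with $\|Du\|\le1-\sqrt{a/b}$. A dilation is a finite composition of blocks, so it remains to bound $\|u\|_{C^s(B_R)}$.

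The potential satisfies
\[ \log\det D^2\psi=g,\qquad g=V(\nabla\psi)-|z|^2/2+\text{const}, \]
almost everywhere. As $\psi\in C^{1,1}$, it is also a viscosity solution. On the range of $D^2\psi$, the function $\log\det$ agrees with a concave, uniformly elliptic operator, namely the infimum of its tangent planes over that range. For such operators there is a $\beta>0$ such that, on concentric balls,
\[ \|\psi\|_{C^{2,\beta}(B_{1/2})}\le C\bigl(1+\|\psi\|_{L^\infty(B_1)}+\|g\|_{C^{\beta}(B_1)}\bigr) \]
\citep[Theorems 6.6 and 8.1]{cc1995}. Since $g$ is $O(R)$-Lipschitz on $B_R$, the $C^{2,\beta}(B_R)$ norm of $\psi$ is polynomial in $R$.

Differentiating the equation, by difference quotients, gives $\mathrm{tr}((D^2\psi)^{-1}D^2\partial_k\psi)=\partial_kg$. The coefficients and the right side have polynomially bounded $C^\beta$ norms. The interior Schauder estimate, applied on balls of radius $R^{-C}$, gives a polynomial bound on $\psi$ in $C^{3,\beta}(B_R)$. The coefficients and the right side are then Lipschitz, with polynomial constants. A second application gives a polynomial bound in $C^{3,\beta'}(B_R)$ for every $\beta'<1$, as required.
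\end{proof}

\subsection{Neural Network Conditioners}\label{app:nets}
Fix one of the flows built in Section~\ref{sec:upper}. It has finitely many conditioners, all smooth and compactly supported. Networks with $\tanh$ activations are dense in $C^2$ on compact sets \citep{hornik1990}. By ending each network with a rescaled $\tanh$, we can choose approximations that are uniformly bounded on $\R^d$ and converge in $C^2$ on every compact set.

The prefixes then converge in $C^2$ on compact sets, so stability is retained with $2\kappa$ in place of $\kappa$. The flows and their inverses grow at most linearly, uniformly along the sequence. Their log-densities converge pointwise and are bounded in absolute value by $C(1+|z|^2)$. By dominated convergence the $W_2$ and KL errors converge as well. The final step of the proof of Theorem~\ref{thm:upper} makes its inequalities strict, so the theorem holds with $\tanh$ networks as conditioners.

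\end{document}
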